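# A Tight Analysis of Training Over-parameterized ReLU Networks from Uniform Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for wide ReLU networks on $n$ inputs at mutual distance at least $\phi$ assume Gaussian initial weights, while common software draws the weights from a uniform or truncated normal law. We show that this difference changes the worst-case rate. For two-layer networks with Gaussian weights, the smallest eigenvalue of the neural tangent kernel is known to be $\tilde\Omega(\phi)$. We prove that with uniform weights its worst case is $\tilde\Theta(\phi n^{-1/5})$, and that the lower bound holds for every even log-concave law in every input dimension. As a result, gradient descent from uniform initialization needs $\tilde\Theta(n\phi^{-1}\min\{1/\epsilon,n^{1/5}\})$ iterations in the worst case to reach training loss $\epsilon$, whereas $\tilde O(n/\phi)$ iterations suffice from Gaussian initialization. The trajectory length, in contrast, obeys the Gaussian bound $\tilde O(\sqrt{n/\phi})$ for all these laws.

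## 1 Introduction

Gradient descent (GD) fits arbitrary labels with a sufficiently wide ReLU network, provided that the inputs are separated (Li and Liang, 2018; Du et al., 2019; Allen-Zhu et al., 2019). Zou and Gu (2019) improved this theory by sharpening two estimates: a lower bound on the gradient and an upper bound on the trajectory length. For two-layer networks, the first is governed by the smallest eigenvalue $\lambda_1$ of the neural tangent kernel on the training data. Oymak and Soltanolkotabi (2020) proved $\lambda_1=\Omega(\phi/n^2)$, where $n$ is the sample size and $\phi$ is the separation. After further work by Panigrahi et al. (2020), Karhadkar et al. (2024) and Liu et al. (2025), Song (2026) obtained the optimal bound $\Omega(\phi/\sqrt{\log n})$. Becchetti et al. (2026) treat other activations. Thus no polynomial loss in $n$ is necessary.

All these results concern Gaussian or spherical weights, and the sharpest ones rely on expansions that need rotation invariance. However, the default linear layers of PyTorch and Keras are initialized uniformly, and the "He normal" initializer of Keras is a truncated normal. The "gradient regions" of Zou and Gu (2019) suggest that this should not matter, because their argument only asks that enough neurons lie near each activation boundary. Known universality results point the same way, but they concern inputs spread over many coordinates (Tsuchida et al., 2018) or layers of growing fan-in (Golikov and Yang, 2022). The law of the weights is known to matter for learning parities (Abbe et al., 2025). To our knowledge, the following optimization question has not been studied:

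*Do the gradient lower bound and the trajectory length on separated data depend on the law of the initial weights?*

We answer it for two-layer networks. Our contributions are as follows.

- For every even log-concave law, the $k$-th smallest eigenvalue of the kernel is $\tilde\Omega(\phi(k/n)^{1/5})$.
- For the uniform law this is tight for every $k\le n/6$, even at constant separation. The exponent $1/5$ is also optimal for truncated normal laws.
- For the uniform law, we determine the worst-case iteration complexity of GD up to logarithmic factors. It grows like $1/\epsilon$, rather than $\log(1/\epsilon)$, until $\epsilon$ reaches $n^{-1/5}$.
- For every even log-concave law, the trajectory of GD has length $\tilde O(\sqrt{n/\phi})$.

Table 1 compares these results with the Gaussian ones.

**Table 1.** Bounds for wide two-layer networks, in the scaling of Section 2. The second row inserts the eigenvalue bound of Song (2026) into the standard analysis.

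| | Weights | $\Vert\nabla L\Vert_F^2/L$ | Iterations | Trajectory length |
|---|---|---|---|---|
| Zou and Gu (2019) | Gaussian | $\Omega(\phi/n^2)$ | $\tilde O(n^2/\phi)$ | $\tilde O(n/\sqrt\phi)$ |
| Song (2026) | Gaussian | $\tilde\Theta(\phi/n)$ | $\tilde O(n/\phi)$ | $\tilde O(\sqrt{n/\phi})$ |
| **This paper** | uniform | $\tilde\Theta(\phi/n^{6/5})$ | $\tilde\Theta\big(\frac n\phi\min\{\frac1\epsilon,n^{1/5}\}\big)$ | $\tilde O(\sqrt{n/\phi})$ |

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\hat q(\omega)=\int q(v)e^{-\mathrm i\omega v}dv$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the constant $\mu$ in Assumption 3.1. A tilde hides factors polylogarithmic in $n$ and $1/\epsilon$. We assume $n\ge2$ and put $\ell=\lceil C_0\log n\rceil$ for a sufficiently large constant $C_0$. In particular $n\le2^{\ell/2}$. The constants in Section 4 and Appendices B.1 and C do not depend on $C_0$.

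## 2 Problem setup and algorithm

We study the network and square loss
$$f_W(x)=\frac1{\sqrt m}\sum_{r=1}^m v_r\,\sigma(w_r^\top x),\qquad L(W)=\frac1{2n}\sum_{i=1}^n\big(f_W(x_i)-y_i\big)^2,$$
where $x_i\in\mathbb R^d$, $|y_i|\le1$, $\sigma(s)=\max\{0,s\}$ and $\sigma'(s)=\mathbf 1\{s>0\}$. The output weights $v_r$ are independent random signs and stay fixed. The entries of $W^{(0)}$ are drawn independently from a density $p$, and GD iterates
$$W^{(t+1)}=W^{(t)}-\eta\nabla L(W^{(t)}),\qquad 0<\eta\le1 .$$

Let $w\in\mathbb R^d$ have independent entries with density $p$. The kernel matrix is
$$H_{ij}=\mathbb E\big[x_i^\top x_j\,\sigma'(w^\top x_i)\sigma'(w^\top x_j)\big],$$
with eigenvalues $\lambda_1\le\dots\le\lambda_n\le n$. For $a\in\mathbb R^n$,
$$a^\top Ha=\mathbb E\Big\|\sum_i a_i\sigma'(w^\top x_i)x_i\Big\|_2^2. \tag{1}$$
When $a$ is the residual, the vector inside the norm is proportional to the gradient of one neuron. At infinite width, the best gradient lower bound valid for all residuals is therefore $\|\nabla L\|_F^2\ge2\lambda_1L/n$.

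## 3 Main theory

**Assumption 3.1.** For all $i$, $\|x_i\|_2\le1$ and $(x_i)_d=\mu$, where $\mu\in(0,1)$ is a constant.

**Assumption 3.2.** For all $i\ne j$, $\|x_i-x_j\|_2\ge\phi$, where $0<\phi\le1$.

These are the assumptions of Zou and Gu (2019), with the relaxation they mention that the norms only need to lie between two constants.

**Assumption 3.3.** The density $p$ is even and log-concave, and has variance one.

This covers the Gaussian, uniform, truncated normal and Laplace laws. Rescaling $p$ does not change $H$.

### 3.1 The gradient lower bound

**Theorem 3.4.** Under Assumptions 3.1–3.3, for all $k\in[n]$ and $a\in\mathbb R^n$,
$$\lambda_k\ge\frac{c\,\phi}{\ell^6}\Big(\frac kn\Big)^{1/5}\qquad\text{and}\qquad a^\top Ha\ge\frac{c\,\phi}{\ell^6}\cdot\frac{\|a\|_1^2}{n}.$$

**Theorem 3.5.** Let $p$ be uniform, $\mu=1/2$, $\phi\le1/4$ and $1\le k\le n/6$. There are inputs satisfying Assumptions 3.1 and 3.2, with $d\le2n+1$, for which
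$$\lambda_k\le C\phi\,(k/n)^{1/5}.$$
If $\phi\le(k/n)^{1/5}$, the inputs can also be taken to have norm exactly one.

**Remark 3.6.** For Gaussian weights and unit vectors with $\|x_i\pm x_j\|_2\ge\Delta$, Song (2026) proves $\lambda_1\ge\Delta/(70\sqrt{\log n})$. Under our assumptions, for $i\ne j$ and every real $s$,
$$\|x_i-sx_j\|_2\ge\max\{\mu|1-s|,\ \phi-|1-s|\}\ge\mu\phi/2 .$$
Normalizing the inputs therefore gives $\Delta\ge\mu\phi/2$, and it changes the eigenvalues by a factor of at most $\mu^{-2}$. Hence Gaussian weights give $\lambda_1\ge c\phi/\sqrt{\log n}$ on the inputs of Theorem 3.5. Song's bound thus fails for uniform weights, even when $\Delta$ is constant.

Truncating a Gaussian at any fixed level has the same effect on the exponent.

**Proposition 3.7.** Suppose that $p$ satisfies Assumption 3.3, is supported on $[-b,b]$, and is smooth and positive on that closed interval. Fix $\gamma\in(0,1/5)$. For all sufficiently large $n$ and all $\phi\le n^{-\gamma}$, there are inputs satisfying Assumptions 3.1 and 3.2, with $\mu=1/2$, for which $\lambda_1\le C_{p,\gamma}\,\phi\,n^{-1/5+\gamma}$.

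### 3.2 Training two-layer ReLU networks with GD

**Theorem 3.8.** Under Assumptions 3.1–3.3, let $m\ge Cn^6/\phi^4$. With probability at least $1-1/n$, for all $t\ge1$,
$$L(W^{(t)})\le C\min\Big\{\frac{n\ell^8}{\phi\eta t},\ \ \ell^2\exp\Big(-\frac{c\,\phi\eta t}{n^{6/5}\ell^6}\Big)\Big\},$$
and
$$\sum_{t\ge0}\|W^{(t+1)}-W^{(t)}\|_F\le C\ell^5\sqrt{n/\phi}.$$
In particular, GD with $\eta=1$ reaches loss $\epsilon$ in $\tilde O(n\phi^{-1}\min\{1/\epsilon,n^{1/5}\})$ iterations.

**Theorem 3.9.** Let $p$ be uniform, $\mu=1/2$, $n\ge12$, $\phi\le1/4$ and $0<\epsilon\le c/\ell^{24}$. There are inputs satisfying Assumptions 3.1 and 3.2, and labels $y_i\in\{\pm1\}$, with the following property. For every $m\ge Cn^6/\phi^4$, with probability at least $1/3$,
$$L(W^{(t)})>\epsilon\qquad\text{for all}\quad t\le\frac{c\,n}{\eta\phi}\min\Big\{\frac1{\epsilon\ell^{24}},\ n^{1/5}\Big\}.$$

**Remark 3.10.** The data in Theorem 3.9 are fixed before the weights are drawn, and increasing the width does not remove the slowdown. The restriction to $\eta=O(1)$ is natural: the all-ones vector shows $\lambda_n\ge\mu^2n/4$, so the linearized dynamics are unstable for $\eta>8/\mu^2$. We have not optimized the width or the logarithms.

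**Remark 3.11.** The telescoping argument of Zou and Gu (2019) bounds the trajectory length by $\tilde O(\sqrt{n/\lambda_1})$, which here is $\tilde O(n^{3/5}/\sqrt\phi)$. Theorem 3.8 improves on this by using the $\ell_1$ inequality in Theorem 3.4.

## 4 Proof sketch of the main theory

This section explains the two main ideas and derives Theorem 3.4 from one lemma. The appendices contain all remaining proofs.

### 4.1 Overview of the technical contributions

**A sharp threshold hidden in uniform noise.** Perturb an input in coordinates that no other input uses. This adds independent noise to its pre-activation, so averaging the activations of many such perturbations gives a blurred threshold. For uniform noise, the blur can be removed at polynomial cost.

**Lemma 4.1.** Let $\xi,\xi'$ be independent and uniform on $[-\sqrt3,\sqrt3]$, and let $0<\delta\le1$. Then
$$\mathrm{Law}(\xi+\xi')=(1-\delta^2)\,\mathrm{Law}\big((1+\delta)\xi+(1-\delta)\xi'\big)+\delta^2\,\mathrm{Law}\big(\delta(\xi+\xi')\big).$$

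*Proof.* Compare characteristic functions, using $\sin^2s=\sin((1+\delta)s)\sin((1-\delta)s)+\sin^2(\delta s)$. ∎

Two groups of $N$ perturbed inputs, with total weights about $\pm\delta^{-2}$, can therefore imitate the activation of the original input. The squared bias is $O(\phi\delta)$ and the variance is $O(\phi/(N\delta^4))$. The two balance at $\delta=N^{-1/5}$.

**Recovering the residual from the gradient.** The vector in (1) jumps by $a_ix_i$ when $w$ crosses the hyperplane $x_i^\perp$. Zou and Gu (2019) detect these jumps on disjoint regions of width about $\phi/n$. We use overlapping regions of width about $\phi/K$, together with oscillating test functions that cancel the other jumps.

The edges of $p$ prevent complete cancellation, and we cannot afford to smooth all $d$ coordinates. We smooth only $O(\log n)$ coordinates for each input. They are chosen so that every input interferes appreciably with the tests of only a few others. The result is the following approximate inverse.

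**Lemma 4.2.** Under Assumptions 3.1–3.3, for every $K\in[\ell^3,2^\ell]$ there is a matrix $A\in\mathbb R^{n\times n}$ such that, for all $a\in\mathbb R^n$,
$$\|Aa\|_2^2\le\frac{CK\ell^3}{\phi}\,a^\top Ha,\qquad \|a-Aa\|_1\le\frac C{K^2}\|a\|_1 .$$

### 4.2 Proof of Theorem 3.4

We apply Lemma 4.2 at two different scales.

**Step (i) The $\ell_1$ inequality.** Take $K=\ell^3$. Then $\|a\|_1\le2\|Aa\|_1\le2\sqrt n\|Aa\|_2$, so
$$\|a\|_1^2\le\frac{Cn\ell^6}{\phi}\,a^\top Ha. \tag{2}$$

**Step (ii) Small eigenvalues force a large $\ell_1$ norm.** Every $k$-dimensional subspace of $\mathbb R^n$ contains a vector $b\ne0$ with
$$\|b\|_1\ge\tfrac12\sqrt k\,\|b\|_2. \tag{3}$$
Indeed, let $P$ be the orthogonal projection onto the subspace and let $g$ be standard Gaussian. Then $\mathbb E\|Pg\|_1=\sqrt{2/\pi}\sum_i\sqrt{P_{ii}}\ge\sqrt{2/\pi}\,k$, while $\mathbb E\|Pg\|_2\le\sqrt k$.

Let $V_k$ be spanned by orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$. We claim that, for a small constant $c_1$ and every $K\in[\ell^3,2^\ell]$,
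$$\lambda_k\le\frac{c_1\phi}{K\ell^3}\quad\Longrightarrow\quad\text{some unit vector }a\in V_k\text{ has }\|a\|_1\ge cK^2\sqrt k. \tag{4}$$
The hypothesis gives $\|Aa\|_2\le\|a\|_2/2$ on $V_k$, so $(I-A)V_k$ has dimension $k$. Choose a unit vector $a\in V_k$ such that $b=a-Aa$ satisfies (3). Then $CK^{-2}\|a\|_1\ge\|b\|_1\ge\sqrt k/4$, which proves (4).

**Step (iii) Comparing the two bounds.** Take $K=\ell^3(n/k)^{1/5}\le2^\ell$. If the hypothesis of (4) held, then (2) would give $K^4k\le Cn\ell^3/K$, that is, $\ell^{12}\le C$. This is false when $C_0$ is large. Hence $\lambda_k>c_1\phi\,\ell^{-6}(k/n)^{1/5}$. ∎

## 5 Conclusions and future work

For wide two-layer ReLU networks on separated data, replacing Gaussian weights by uniform weights costs a factor $n^{1/5}$ in the worst-case convergence rate, up to logarithms. No even log-concave law costs more, and the bound on the trajectory length is unaffected.

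The effect belongs to the first layer. The odd part of $w\mapsto\sigma(w^\top x)$ is $w^\top x/2$, so by Remark 3.6 the first-layer features remain $c\phi$-separated in $L^2$, up to scaling and sign. Song's bound therefore applies to the infinite-width kernel of a Gaussian second hidden layer.

Our hard inputs are sparse and have dimension of order $n$. The worst case for $d\ll n$ remains open, as does the case of log-concave weights with dependent coordinates.

## A Proof of the Main Theory

### A.1 Proof of Theorem 3.5

Let $N=\lfloor(n/(k+1)-1)/2\rfloor$ and $\delta=N^{-1/5}$. Then $N\ge\max\{1,n/(10k)\}$.

**The inputs.** A *cluster* consists of a center $x_0$ and $2N$ satellites. The center has the entry $1/2$ in coordinate $d$ and in one coordinate reserved for the cluster, whose weight we call $w_*$. Its other entries are zero. Each satellite equals $x_0$ except in two coordinates used by no other input. We specify these entries and a coefficient vector $a$ as follows:

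- the center has $a_0=1$;
- $N$ satellites of type A have entries $\phi(1,1)$ and $a_j=-1/(N\delta^2)$;
- $N$ satellites of type B have entries $\phi(1+\delta,1-\delta)$ and $a_j=(1-\delta^2)/(N\delta^2)$.

Take $k+1$ clusters that share only coordinate $d$, and add centers without satellites until there are $n$ inputs. Assumptions 3.1 and 3.2 hold, and $d\le2n+1$.

**One cluster.** Put
$$h=\sum_{j\ge0}a_j\sigma'(w^\top x_j),\qquad g=\sum_{j\ge0}a_j\sigma'(w^\top x_j)x_j .$$
We have $\sum_{j\ge1}a_j^2\le2/(N\delta^4)=2\delta$. The vectors $x_j-x_0$ are orthogonal to each other and to $x_0$, so
$$\|g\|_2^2\le h^2+8\phi^2\delta. \tag{5}$$

Let $X=w^\top x_0$ and $Y_j=w^\top(x_j-x_0)$. These variables are independent, $|Y_j|\le4\phi$, and $X$ has a bounded density. Let $Y_A$ and $Y_B$ be copies of $Y_j$ of the two types. By Lemma 4.1,
$$\mathbb E[h\mid X]=\mathbf 1\{X>0\}-\mathbb P(X+\delta Y_A>0\mid X),$$
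whose absolute value is at most $\mathbf 1\{|X|\le4\delta\phi\}$. By independence, $\mathrm{Var}(h\mid X)\le2\delta\,\mathbf 1\{|X|\le4\phi\}$. Therefore $\mathbb Eh^2\le C\phi\delta$, and (5) gives $\mathbb E\|g\|_2^2\le C\phi\delta$.

**All clusters.** Let $g_1,\dots,g_{k+1}$ be the vectors $g$ of the clusters. By symmetry, $\mathbb E\langle g_s,g_{s'}\rangle$ has the same value for all $s\ne s'$. If $\sum_sb_s=0$, it follows that
$$\mathbb E\Big\|\sum_sb_sg_s\Big\|_2^2=\big(\mathbb E\|g_1\|_2^2-\mathbb E\langle g_1,g_2\rangle\big)\|b\|_2^2\le C\phi\delta\|b\|_2^2 .$$
The corresponding vector in $\mathbb R^n$ has norm at least $\|b\|_2$, and these vectors form a $k$-dimensional space. By (1) and the min–max principle, $\lambda_k\le C\phi\delta$.

**Unit norms.** Replace the entry $1/2$ in the cluster coordinate by
$$\kappa_0=\sqrt{3/4},\qquad\kappa_A=\sqrt{3/4-2\phi^2},\qquad\kappa_B=\sqrt{3/4-2(1+\delta^2)\phi^2}$$
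for centers and for the two types of satellites, respectively. Then $|\kappa_0-\kappa_A|\le C\phi^2$ and $|\kappa_A-\kappa_B|\le C\phi^2\delta^2$.

Condition on $(w_*,w_d)$ and write $X_\bullet=\kappa_\bullet w_*+w_d/2$. The density of $Y_B$ is at most $C/\phi$. Replacing $X_B$ by $X_A$ therefore changes the conditional mean of $h$ by at most $C\delta^{-2}\cdot\phi^2\delta^2/\phi=C\phi$. After this replacement the mean is $\mathbf 1\{X_0>0\}-\mathbb P(X_A+\delta Y_A>0\mid X_A)$, which vanishes unless $|X_0|\le C(\delta\phi+\phi^2)$.

The conditional variance is at most $2\delta\,\mathbf 1\{|X_0|\le C\phi\}$, and the cluster coordinate of $g$ equals $\kappa_Ah+O(\phi^2)$. Thus $\mathbb E\|g\|_2^2\le C\phi(\delta+\phi)$, and the rest of the proof is unchanged. ∎

### A.2 Proof of Proposition 3.7

In this proof, constants may depend on $p$ and $\gamma$. Put $N=\lfloor(n-1)/2\rfloor$, $\delta=N^{-1/5}$, $J=\lceil1/\gamma\rceil$ and $r=\delta^{1/(2J)}$. We first construct a substitute for Lemma 4.1.

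Repeated integration by parts gives, for $\omega\ge1/2$,
$$\hat p(\omega)^2=\sum_{j=2}^{J+1}\frac{\alpha_j+\alpha_j'\cos2b\omega+\alpha_j''\sin2b\omega}{\omega^j}+O(\omega^{-J-2}),\qquad\alpha_2=2p(b)^2>0 .$$
Choose a smooth function $\psi$, compactly supported in $(1/2,1)$, with $\int\psi(s)s^{-2}ds=1/\alpha_2$ and $\int\psi(s)s^{-j}ds=0$ for $3\le j\le J+1$. This is possible because the powers $s^{-j}$ are linearly independent. Let $G(\omega)=\int\psi(s)\hat p(s\omega)^2ds$. The oscillating terms decay faster than any power after integration, so $|1-\omega^2G(\omega)|\le C\min\{1,|\omega|^{-J}\}$.

Define
$$E(\omega)=\Big(1-\frac{2(1-\hat p(\delta\omega))}{\delta^2}G(\omega)\Big)\big(1-\hat p(r\omega)\big)^J .$$
We have $|1-2(1-\hat p(s))/s^2|\le C\min\{1,s^2\}$ and $|1-\hat p(s)|\le2\min\{1,|s|\}$. Consequently
$$|E(\omega)|\le Cr^J\min\{1,|\omega|\}+C\min\{1,\delta^2\omega^2\},\qquad\int\frac{|E(\omega)|^2}{\omega^2}d\omega\le C\delta .$$
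Expanding the product gives $E(\omega)=1-\int\prod_j\hat p(\zeta_j\omega)\,\nu(d\zeta)$. For large $n$, the signed measure $\nu$ is supported on vectors $\zeta\in[0,1]^{J+3}$ with $\|\zeta\|_2\ge r$. Its total variation is at most $C\delta^{-2}$, and its total mass is one because $E(0)=0$.

Now build one cluster as in Appendix A.1, adding one more center if needed. Draw $N$ independent vectors $\zeta$ from each of the normalized positive and negative parts $\nu_\pm$. Give each satellite the private entries $s\zeta$, where $s=\phi/r$, and the coefficient $\mp\|\nu_\pm\|/N$. Since $s\le\phi n^{\gamma/10}\to0$, Assumptions 3.1 and 3.2 hold for large $n$.

Average over both the draws and the weights. By Plancherel's theorem,
$$\int\mathbb E[h\mid X=x]^2dx=\frac s{2\pi}\int\frac{|E(\omega)|^2}{\omega^2}d\omega\le Cs\delta .$$
As before, $\mathrm{Var}(h\mid X)\le C\delta\,\mathbf 1\{|X|\le Cs\}$ and $\|g\|_2^2\le h^2+Cs^2\delta$. Some draw therefore has $\lambda_1\le Cs\delta\le C\phi n^{-1/5+\gamma}$. ∎

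### A.3 Proof of Theorem 3.8

Let $e_t=(f_{W^{(t)}}(x_i)-y_i)_{i\le n}$, $L_t=L(W^{(t)})$ and $\bar e_t=(I-\eta H/n)^te_0$. The next lemma is the usual comparison with the linearized dynamics (Du et al., 2019; Arora et al., 2019), adapted to our weights.

**Lemma A.1.** Under the conditions of Theorem 3.8, with probability at least $1-1/n$, we have $\|e_0\|_\infty\le C\ell$ and, for all $t\ge0$,
$$\|e_t\|_2\le\Big(1-\frac{\eta\lambda_1}{2n}\Big)^t\|e_0\|_2,\qquad\|e_t-\bar e_t\|_2\le\frac14,\qquad L_t-L_{t+1}\ge\frac\eta4\|\nabla L(W^{(t)})\|_F^2 .$$

The first inequality gives $L_t\le C\ell^2e^{-\eta\lambda_1t/n}$. Together with Theorem 3.4, this proves the exponential bound. Since $e^{-x}\le x^{-2}$ and $\ell^{14}n^{2/5}\le Cn$, it also gives $\eta tL_t\le Cn^3/(\phi^2\eta t)$.

By (2),
$$e_0^\top H^{-1}e_0=\sup_{a\ne0}\frac{\langle e_0,a\rangle^2}{a^\top Ha}\le\frac{Cn\ell^8}\phi .$$
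For $0\le\lambda\le n$ we have $\lambda(1-\eta\lambda/n)^{2t}\le n/(\eta t)$. Hence $\|\bar e_t\|_2^2\le Cn^2\ell^8/(\phi\eta t)$, and so $L_t\le Cn\ell^8/(\phi\eta t)+1/n$. The term $1/n$ can be absorbed when $\eta t\le n^2/\phi$, and the previous paragraph covers larger $t$. Altogether,
$$\eta tL_t\le C\min\Big\{\ell^2\eta t,\ \frac{n\ell^8}\phi,\ \frac{n^3}{\phi^2\eta t}\Big\}. \tag{6}$$
This completes the loss bound.

By the last inequality in Lemma A.1 and Cauchy–Schwarz,
$$\sum_{s=t}^{2t-1}\eta\|\nabla L(W^{(s)})\|_F\le2\sqrt{\eta tL_t}.$$
Sum this over $t=1,2,4,\dots$ and apply (6). The terms with $\eta t\le n/\phi$ and those with $\eta t\ge n^2/\phi$ are bounded by geometric series, with total at most $C\ell\sqrt{n/\phi}$. There are $O(\ell)$ other terms, each at most $C\ell^4\sqrt{n/\phi}$. The initial step has length at most $2\sqrt{L_0}\le C\ell$. ∎

### A.4 Proof of Theorem 3.9

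Fix $k\le n/6$ and take the inputs of Theorem 3.5, so that $\lambda_k\le\bar\lambda:=C\phi(k/n)^{1/5}$. Put $K=c_1\phi/(\ell^3\bar\lambda)=c(n/k)^{1/5}/\ell^3$. Apply (4) if $K\ge\ell^3$, and apply (3) to $V_k$ otherwise. In both cases we obtain a unit vector $a\in V_k$ with
$$\|a\|_1^2\ge\frac{cK^4k}{\ell^{12}}\ge\frac{c\,n}{\ell^{24}}\Big(\frac kn\Big)^{1/5}.$$

Choose $y_i\in\{\pm1\}$ with $y_ia_i=|a_i|$. The variable $\sum_ia_if_{W^{(0)}}(x_i)$ is symmetric, so $|\langle e_0,a\rangle|\ge\|a\|_1\ge1$ with probability at least $1/2$. This event and that of Lemma A.1 hold together with probability at least $1/3$. On both events, for $t\le n/(2\eta\bar\lambda)$,
$$\|e_t\|_2\ge(1-\eta\lambda_k/n)^t\,|\langle e_0,a\rangle|-\tfrac14\ge\tfrac14\|a\|_1 .$$
Therefore
$$L_t\ge\frac{c}{\ell^{24}}\Big(\frac kn\Big)^{1/5}\qquad\text{for all }t\le\frac{c\,n}{\eta\phi}\Big(\frac nk\Big)^{1/5}.$$
Finally take $k=\lceil n(C'\epsilon\ell^{24})^5\rceil$ for a large constant $C'$. The assumptions on $\epsilon$ and $n$ ensure that $k\le n/6$, and the theorem follows. ∎

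## B Proof of Lemmas in Section 4 and Appendix A

### B.1 Proof of Lemma 4.2

We test the gradient against windowed exponentials, in the spirit of Ingham (1936). Two classical results are used.

- Marginals of log-concave functions are log-concave (Prékopa, 1973). In particular, linear combinations of independent log-concave variables are log-concave.
- An even log-concave probability density $q$ with variance $\varsigma^2$ satisfies $1/\sqrt{12}\le\varsigma q(0)\le1/\sqrt2$ (Hensley, 1980).

We state four technical lemmas, which are proved in Appendix C.

**Lemma B.1.** Let $q$ be an even log-concave function on $\mathbb R$ with $Z=\int q\in(0,\infty)$. Then $0\le q(0)-q(v)\le3q(0)^2|v|/Z$ for all $v$. If $q$ is a probability density with variance at least $1/4$, then
$$|\hat q(\omega)|\le\min\big\{3/|\omega|,\ e^{-c\min\{1,\omega^2\}}\big\}.$$

Together with Hensley's bound, this shows that $p\le1$ everywhere and $p\ge1/7$ on $[-1/5,1/5]$.

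Let $U=\sum_{j\ge1}U_j/(10j^2)$, where the $U_j$ are independent and uniform on $[-1,1]$. Then $|U|\le\pi^2/60<1/5$. In the product formula for its characteristic function, every factor with $20j^2\le|\omega|$ has absolute value at most $1/2$. Hence $U$ has a smooth, even, log-concave density $p_U$ with
$$|\hat p_U(\omega)|\le Ce^{-c\sqrt{|\omega|}}. \tag{7}$$
Let $\tilde p$ be the density of $(1-1/\ell)\xi+U/\ell$, where $\xi\sim p$ is independent of $U$. It is even and log-concave, with variance in $[1/4,1]$.

**Lemma B.2.** With $\pi_0=(1-1/\ell)7^{-1/\ell}$, we have $\pi_0\tilde p\le p$.

Write $x_i=(z_i,\mu)$ and $w=(u,w_d)$. By Lemma B.2, we may generate each coordinate of $u$ independently as follows. With probability $\pi_0$ it is declared *smooth* and drawn from $\tilde p$. Otherwise it is drawn from $(p-\pi_0\tilde p)/(1-\pi_0)$.

For $S\subseteq[d-1]$, let $\mathcal E_S$ be the event that all coordinates in $S$ are smooth. Given $\mathcal E_S$, the coordinates are independent, with density $\tilde p$ on $S$ and $p$ elsewhere. If $|S|\le\ell$, then $\mathbb P(\mathcal E_S)\ge1/28$.

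Put $\theta=\phi/(4\ell^2)$, and define
$$Q_{ij}=\{s:|z_{is}-z_{js}|>\theta\},\qquad\rho_{ij}=\Big(\sum_s\min\{|z_{is}-z_{js}|,\ \phi/\ell\}^2\Big)^{1/2}.$$
The truncated distance $\rho$ satisfies the triangle inequality.

**Lemma B.3.** There are sets $S_1,\dots,S_n\subseteq[d-1]$, each of size at most $\ell-1$, with the following properties.

(a) If $i\ne j$ and $\rho_{ij}<\phi$, then $Q_{ij}\cap(S_i\cup S_j)\ne\emptyset$.

(b) For every $j$ and every integer $q\ge0$, at most $\ell^q$ indices $i$ satisfy $\rho_{ij}<\phi/2$, $Q_{ij}\cap S_i=\emptyset$ and $|Q_{ij}|\le q$.

Set $\Lambda=K\ell/\theta=4K\ell^3/\phi$.

**Lemma B.4.** For $\omega\in[\Lambda,2\Lambda]$, $|\nu|\le K\ell/2$ and $S\subseteq[d-1]$, let
$$\Gamma=\Big|\mathbb E\big[e^{\mathrm i\,u^\top(\omega(z_j-z_i)+\nu z_j)}\ \big|\ \mathcal E_S\big]\Big| .$$
Then $\Gamma\le(6/(K\ell))^{|Q_{ij}|}$. If $Q_{ij}\cap S\ne\emptyset$ or $\rho_{ij}\ge\phi/2$, then $\Gamma\le8^{-\ell}$.

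*Proof of Lemma 4.2.* Let $\beta(b)=p_U(b/\mu)$. Fix a smooth probability density $\chi$ with compact support in $(1,2)$, and put $\Psi(v)=\int\chi(\tau)\cos(\tau v)\,d\tau$. Then $\Psi$ is a Schwartz function, $\Psi(0)=1$ and $\int\Psi=0$. Define
$$M_{ij}=\mathbb E\big[\beta(u^\top z_j)\,\Psi\big(\Lambda u^\top(z_j-z_i)\big)\ \big|\ \mathcal E_{S_i}\big].$$
We will show that
$$M_{ii}\ge c,\qquad\|Ma\|_2^2\le C\Lambda\,a^\top Ha,\qquad\sum_{i:\,i\ne j}|M_{ij}|\le CK^{-2}\ \text{ for every }j. \tag{8}$$
The lemma then follows with $A_{ij}=M_{ij}/M_{ii}$.

**Step (i) The diagonal.** Given $\mathcal E_{S_i}$, the variable $u^\top z_j$ is either zero or even and unimodal, and its variance is at most one. It lies in $[-2,2]$ with probability at least $3/4$, and hence in $[-x,x]$ with probability at least $3x/8$ for $x\le2$. Since $\beta\ge\beta(0)/2$ on a fixed interval around zero,
$$\mathbb E[\beta(u^\top z_j)\mid\mathcal E_{S_i}]\ge c\qquad\text{for all }i,j. \tag{9}$$
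Taking $j=i$ gives $M_{ii}\ge c$.

**Step (ii) The $\ell_2$ bound.** Let $h(u,b)=\sum_ja_j\mathbf 1\{u^\top z_j+b>0\}$. Keep only the last coordinate in (1). Since $p\ge1/7$ on $[-1/5,1/5]$,
$$\mathbb E\int_{-\mu/5}^{\mu/5}h(u,b)^2\,db\le C\,a^\top Ha .$$
Integrating each indicator separately gives
$$F_\omega(u):=\sum_ja_j\beta(u^\top z_j)e^{\mathrm i\omega u^\top z_j}=-\int h(u,b)\,\partial_b\big[\beta(b)e^{-\mathrm i\omega b}\big]db=\mathrm i\omega\,\widehat{h\beta}(\omega)-\widehat{h\beta'}(\omega),$$
where the transforms are in $b$. The function $\beta$ is supported in $[-\mu/5,\mu/5]$ and $\Lambda\ge1$, so Plancherel's theorem yields
$$\int\chi(\tau)\,\mathbb E|F_{\Lambda\tau}|^2d\tau\le\frac C\Lambda\,\mathbb E\int_\Lambda^{2\Lambda}|F_\omega|^2d\omega\le C\Lambda\,a^\top Ha. \tag{10}$$

Fix $\omega\in[\Lambda,2\Lambda]$ and let $g_{i,\omega}=\mathbf 1_{\mathcal E_{S_i}}e^{\mathrm i\omega u^\top z_i}/\mathbb P(\mathcal E_{S_i})$. The Gram matrix of these variables has diagonal entries at most $28$. Its other entries are at most $28^2\cdot8^{-\ell}$ in absolute value, by Lemma B.3(a) and Lemma B.4 with $S=S_i\cup S_j$ and $\nu=0$. Its spectral norm is thus at most $C$, and so
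$$\sum_i\big|\mathbb E[F_\omega\overline{g_{i,\omega}}]\big|^2\le C\,\mathbb E|F_\omega|^2 .$$
Now $(Ma)_i=\mathrm{Re}\int\chi(\tau)\,\mathbb E[F_{\Lambda\tau}\overline{g_{i,\Lambda\tau}}]\,d\tau$. Jensen's inequality and (10) give the second claim in (8).

**Step (iii) A bound for every off-diagonal entry.** Let $i\ne j$, and let $q$ be the density of the finite measure
$$B\mapsto\mathbb E\big[\beta(u^\top z_j)\,\mathbf 1\{u^\top(z_j-z_i)\in B\}\ \big|\ \mathcal E_{S_i}\big].$$
By Prékopa's theorem, $q$ is even and log-concave. By (9), $\int q\ge c$. The conditional standard deviation of $u^\top(z_j-z_i)$ is at least $\phi/2$, so Hensley's bound gives $q(0)\le C/\phi$. Using $\int\Psi=0$ and Lemma B.1,
$$|M_{ij}|=\Big|\int\Psi(\Lambda v)\big(q(v)-q(0)\big)dv\Big|\le\frac C{(\Lambda\phi)^2}\le\frac{C}{K^2\ell^6}. \tag{11}$$

**Step (iv) The column sums.** By Fourier inversion,
$$M_{ij}=\frac1{2\pi}\,\mathrm{Re}\iint\chi(\tau)\hat\beta(\nu)\,\mathbb E\big[e^{\mathrm i\,u^\top(\Lambda\tau(z_j-z_i)+\nu z_j)}\ \big|\ \mathcal E_{S_i}\big]\,d\nu\,d\tau .$$
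By (7), $\int|\hat\beta|\le C$, and the range $|\nu|>K\ell/2$ contributes at most $8^{-\ell}$.

Fix $j$ and let $I=\{i\ne j:\rho_{ij}<\phi/2,\ Q_{ij}\cap S_i=\emptyset\}$. Lemma B.4 gives $|M_{ij}|\le C8^{-\ell}$ for $i\notin I\cup\{j\}$, and
$$|M_{ij}|\le C8^{-\ell}+C\big(6/(K\ell)\big)^{|Q_{ij}|}\qquad\text{for }i\in I .$$
By Lemma B.3(a), $|Q_{ij}|\ge1$ for $i\in I$. Use (11) when $|Q_{ij}|=1$ and the last display when $|Q_{ij}|\ge2$. Counting the indices with Lemma B.3(b), we obtain
$$\sum_{i:\,i\ne j}|M_{ij}|\le Cn8^{-\ell}+\frac{C\ell}{K^2\ell^6}+C\sum_{q\ge2}\Big(\frac6K\Big)^q\le\frac C{K^2},$$
where we used $n8^{-\ell}\le4^{-\ell}\le K^{-2}$. This proves (8). ∎

### B.2 Proof of Lemma A.1

Put $\kappa=c'/(\ell\sqrt n)$ and $R=c'\kappa\lambda_1/n$, where $c'$ is a small constant. By Theorem 3.4,
$$\frac{n^2\ell^2}{\lambda_1^2R^2}=O\big(n^{29/5}\ell^{28}/\phi^4\big).$$
The width condition therefore gives $m\ge C'n^2\ell^2/(\lambda_1R)^2$, with $C'$ as large as we need.

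Each $w^\top x_i$ is log-concave with variance in $[\mu^2,1]$, so it has density at most $C$ and subexponential tails. By the inequalities of Bernstein and Hoeffding, the following hold for all $i,j$ with probability at least $1-1/n$:

- $|(e_0)_i|\le C\ell$;
- at most $CRm$ neurons satisfy $|x_i^\top w_r^{(0)}|\le R$;
- the average over the initial neurons of the quantity defining $H_{ij}$ is within $R$ of $H_{ij}$.

Let $J_t$ have $i$-th row $\big(m^{-1/2}v_r\sigma'(x_i^\top w_r^{(t)})x_i^\top\big)_{r\le m}$, so that $\nabla L(W^{(t)})=J_t^\top e_t/n$. Define $\bar J_t$ in the same way, with $\sigma'$ averaged over the segment from $w_r^{(t)}$ to $w_r^{(t+1)}$. Then $\|\bar J_t\|_2^2\le n$, and we have the exact recursion
$$e_{t+1}=e_t-\frac\eta n\bar J_tJ_t^\top e_t. \tag{12}$$

Suppose that the first inequality of the lemma holds up to time $t$. Then, up to time $t+1$, each neuron has moved by at most
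$$\sum_{s\le t}\frac{\eta\|e_s\|_2}{\sqrt{nm}}\le\frac{Cn\ell}{\sqrt m\,\lambda_1}\le R .$$
On input $x_i$, only neurons with $|x_i^\top w_r^{(0)}|\le R$ can have changed their activation. Every entry of $\bar J_tJ_t^\top-H$ and of $J_tJ_t^\top-H$ is therefore at most $CR$ in absolute value, and both matrices have spectral norm at most $\kappa\lambda_1$. By (12), $\|e_{t+1}\|_2\le(1-\eta\lambda_1/(2n))\|e_t\|_2$, which closes the induction.

Comparing (12) with the recursion for $\bar e_t$ gives
$$\|e_t-\bar e_t\|_2\le\sum_{s<t}\frac{\eta\kappa\lambda_1}n\|e_s\|_2\le2\kappa\|e_0\|_2\le\frac14 .$$

Finally, $e_t^\top\bar J_tJ_t^\top e_t\ge\frac{1-\kappa}{1+\kappa}\|J_t^\top e_t\|_2^2\ge\frac34\|J_t^\top e_t\|_2^2$. Squaring (12) yields
$$\|e_{t+1}\|_2^2\le\|e_t\|_2^2-\frac\eta n\Big(\frac32-\eta\Big)\|J_t^\top e_t\|_2^2,$$
which implies the last claim because $\eta\le1$. ∎

## C Proof of Technical Lemmas in Appendix B

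### C.1 Proof of Lemma B.1

Let $v_0=\sup\{v:q(v)\ge q(0)/e\}$. By concavity of $\log q$, we have $q(v)\le q(0)e^{-v/v_0}$ for $v>v_0$, and $q(v)\ge q(0)e^{-v/v_0}$ for $0\le v<v_0$. The first bound gives $Z\le2(1+1/e)q(0)v_0\le3q(0)v_0$. The second gives $q(v)\ge q(0)(1-|v|/v_0)$, which also holds trivially for $|v|\ge v_0$. This proves the first claim.

For the second claim, Hensley's bound gives $q(0)\le\sqrt2$. The total variation of $q$ is $2q(0)<3$, so $|\hat q(\omega)|\le3/|\omega|$. Since $q$ is even and unimodal, it is a mixture of uniform densities on intervals $[-T,T]$, and $\mathbb P(T\ge1/8)\ge1-q(0)/4\ge1/2$. The remaining bound follows from $|\sin x/x|\le1-c\min\{1,x^2\}$. ∎

### C.2 Proof of Lemma B.2

Condition on $U=y$, and write $v=(1-1/\ell)x+y/\ell$. The conditional density at $v$ is $p(x)/(1-1/\ell)$. Since $p$ is log-concave, $p(x)\le1$ and $p(y)\ge1/7$, we have
$$p(v)\ge p(x)^{1-1/\ell}p(y)^{1/\ell}\ge7^{-1/\ell}p(x).$$
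The conditional density is thus at most $p(v)/\pi_0$. Averaging over $y$ completes the proof. ∎

### C.3 Proof of Lemma B.3

The proof adapts to real coordinates the halving and peeling construction of recursive teaching sets (Zilles et al., 2011). The final count is a weak form of the skew set-pair inequality (Frankl, 1982).

**Halving.** For a nonempty set $P\subseteq[n]$, let
$$B(i,S,r)=\{i'\in P:|z_{i's}-z_{is}|\le r\text{ for all }s\in S\}.$$
We claim that there are $i\in P$ and $S$ with $|S|\le\ell-1$ such that every $i'\in B(i,S,2\theta)$ satisfies $\|z_{i'}-z_i\|_\infty\le\phi/\ell$.

Put $r_q=2\theta(\ell-q)$, so that $2r_0=\phi/\ell$. At stage $q$ we maintain a pair $(i,S)$ with $|S|\le q$ and $|B(i,S,r_q)|\le n2^{-q}$. At stage $0$ take any $i\in P$ and $S=\emptyset$.

If the pair at stage $q<\ell$ does not satisfy the claim, there are $i'\in B(i,S,2\theta)$ and $s$ with $|z_{i's}-z_{is}|>2r_0$. The sets $B(i,S\cup\{s\},r_{q+1})$ and $B(i',S\cup\{s\},r_{q+1})$ are then disjoint subsets of $B(i,S,r_q)$. Continue with the smaller one. Stage $\ell$ cannot be reached, since it would give $1\le n2^{-\ell}$. This proves the claim.

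**Peeling.** Apply the claim to $P=[n]$, set $S_i=S$, remove $i$ from $P$, and repeat. Write $i\prec i'$ if $i$ is removed before $i'$. For distinct $i,i'$, the bound $\|z_i-z_{i'}\|_\infty\le\phi/\ell$ would imply $\rho_{ii'}=\|x_i-x_{i'}\|_2\ge\phi$. Consequently,
$$i\prec i'\text{ and }\rho_{ii'}<\phi\quad\Longrightarrow\quad|z_{is}-z_{i's}|>2\theta\text{ for some }s\in S_i. \tag{13}$$
This proves (a).

**Counting.** Fix $j$, and let $i\prec i'$ be two of the indices in (b). Then $\rho_{ii'}<\phi$, so (13) provides a coordinate $s\in S_i$. Since $s\notin Q_{ij}$, the triangle inequality gives $s\in Q_{i'j}$. Writing $Q_i=Q_{ij}$, we have a family with
$$|S_i|\le\ell-1,\qquad|Q_i|\le q,\qquad S_i\cap Q_i=\emptyset,\qquad S_i\cap Q_{i'}\ne\emptyset\ \text{ for }i\prec i'.$$

We show by induction on $q$ that any such family has at most $\ell^q$ members. For $q=0$ it has at most one. For $q\ge1$, let $i_1$ be its first member. For every other member $i$, the set $Q_i$ contains some $s\in S_{i_1}$. For a fixed $s$, the members with $s\in Q_i$ all have $s\notin S_i$. Deleting $s$ from their sets $Q_i$ therefore gives a family of the same kind with parameter $q-1$. The total is at most $1+(\ell-1)\ell^{q-1}\le\ell^q$. ∎

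### C.4 Proof of Lemma B.4

Let $\zeta=\omega(z_j-z_i)+\nu z_j$. Then $\Gamma$ is the product over $s$ of the absolute value at $\zeta_s$ of the characteristic function of $p$ or $\tilde p$.

If $s\in Q_{ij}$, then $|\zeta_s|\ge\Lambda\theta-|\nu|\ge K\ell/2$. By Lemma B.1 this factor is at most $6/(K\ell)$, which proves the first bound. If also $s\in S$, then by (7) the factor is at most $|\hat p_U(\zeta_s/\ell)|\le Ce^{-c\sqrt K}$. This is at most $8^{-\ell}$ because $K\ge\ell^3$.

Now suppose that $\rho_{ij}\ge\phi/2$. The vector with entries $\min\{|\zeta_s|/\omega,\ \phi/\ell\}$ has Euclidean norm at least $\rho_{ij}-|\nu|/\omega\ge\phi/4$. Since $\omega\phi/\ell\ge1$, we have
$$\min\{1,|\zeta_s|\}\ge\frac\ell\phi\min\Big\{\frac{|\zeta_s|}\omega,\ \frac\phi\ell\Big\}.$$
Hence $\sum_s\min\{1,\zeta_s^2\}\ge\ell^2/16$, and Lemma B.1 gives $\Gamma\le e^{-c\ell^2}\le8^{-\ell}$. ∎
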